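# Dimension-Free Pointwise Convergence of Entropic Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport (OT) maps are a basic tool of machine learning, and they are usually replaced by the entropic maps that the Sinkhorn algorithm computes. However, the error of this replacement at a given input is poorly understood in high dimension. For strongly log-concave and log-smooth measures on $\mathbb R^d$, the best pointwise rate we know of is $\lambda^{1/(d+4)}$, where $\lambda$ is the regularization parameter. In this paper, we show that this curse of dimensionality can be removed. At every point $x$, the error is at most $C\lambda\log(e/\lambda)(\sqrt d+|x|)$, where $C$ depends only on the condition number. For Gaussians, the bound is attained at typical points up to the logarithm. The main step is a regularity theorem: the Jacobians of the entropic maps and of the Brenier map are Lipschitz in Frobenius norm, with a constant independent of $d$ and $\lambda$. No third derivatives of the log-densities are assumed. As a consequence, $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ Sinkhorn iterations recover the Brenier map to accuracy $\varepsilon(\sqrt d+|x|)$ at all points, in every dimension.

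## 1 Introduction

The Brenier map $T_0$ moves one probability measure onto another at the least quadratic cost. It is used in domain adaptation (Courty et al., 2017), in the study of cell development (Schiebinger et al., 2019) and to define multivariate quantiles (Chernozhukov et al., 2017). In practice an entropy penalty of weight $\lambda$ is added, which replaces the maximum in the c-transform by a Log-Sum-Exp. The Sinkhorn algorithm (Cuturi, 2013) then gives the entropic map $T_\lambda$ (Pooladian & Niles-Weed, 2021). This map is applied to individual inputs, so we need to know how small $\lambda$ must be for $T_\lambda(x)$ to be close to $T_0(x)$.

Most known results average over the source measure $\mu$. Nutz & Wiesel (2022) proved that the potentials converge. Pooladian & Niles-Weed (2021) and Carlier et al. (2023) gave rates for the maps in $L^2(\mu)$. Recently, Mulcahy & Pal (2026) identified the term of order $\lambda$ in $L^2(\mu)$ under smoothness and log-concavity assumptions. Uniform estimates are weaker in high dimension. Berman (2020) treats the potentials for smooth densities on the torus in fixed dimension. For the maps, López-Rivera (2025) obtained the rate $\lambda^{1/(d+4)}$ on compact sets from one-sided Hessian bounds on the log-densities. With that rate, $\lambda$ must be exponentially small in $d$, whereas for Gaussians the error is linear in $\lambda$. To our knowledge, it has remained open which behavior is the true one, even for well-conditioned measures.

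The obstacle is regularity. Dimension-free bounds are known for $\nabla T_0$ (Caffarelli, 2000) and for $\nabla T_\lambda$ (Chewi & Pooladian, 2022). A linear rate calls for higher derivatives, and the constants of the classical Evans–Krylov and Schauder theories depend on $d$. The closest earlier estimates are due to Kolesnikov (2013; 2014). They concern $\lambda=0$, and they either are integrated against $\mu$ or involve higher derivatives of the log-densities.

**Our Method** We study the Gibbs sampler of the entropic coupling. Along this Markov chain, the Hessian of the potential and its inverse are both almost submartingales. A hole-filling argument shows that the Hessian fluctuates little, so each transition is nearly Gaussian. We then match three transitions at parameter $\lambda$ with one transition at parameter $3\lambda$, and control the accumulated error by monotonicity.

The contributions are as follows: (i) We prove that $\nabla T_\lambda$ is Lipschitz in Frobenius norm, uniformly in $d$ and in $\lambda\in[0,1]$. (ii) We prove $|T_\lambda(x)-T_0(x)|\le C\lambda\log(e/\lambda)(\sqrt d+|x|)$ for all $x$, together with a rate for the Jacobians. (iii) We obtain a dimension-free iteration bound for the pointwise approximation of $T_0$ by the Sinkhorn algorithm.

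## 2 Optimal Transport Theory

This section fixes the setting and states the known results that we use. Let $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$ be probability measures on $\mathbb R^d$, with $V,W\in C^2$ and

$$K^{-1}I\preceq\nabla^2V,\ \nabla^2W\preceq KI,\qquad \nabla V(0)=\nabla W(0)=0. \tag{1}$$

Any pair with Hessians between $\alpha I$ and $\beta I$ takes this form, with $K=\sqrt{\beta/\alpha}$, after translating the modes to the origin and rescaling. The rescaling multiplies $\lambda$ by $\sqrt{\alpha\beta}$.

**Problem 1 (Kantorovich Problem).** Minimize $\int\frac12|x-y|^2d\pi$ over the couplings $\pi$ of $\mu$ and $\nu$.

The solution is induced by the Brenier map $T_0$, the unique gradient of a convex function that pushes $\mu$ to $\nu$ (Brenier, 1991; McCann, 1995). We use its continuous version.

**Problem 2 (Entropic Problem).** For $0<\lambda\le1$, minimize $\int\frac12|x-y|^2d\pi+\lambda\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)$ over the same couplings.

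The entropic map is $T_\lambda(x)=\mathbb E[Y\mid X=x]$ under the solution $\pi_\lambda$. To treat the two marginals together, let $\mathsf X$ and $\mathsf Y$ be disjoint copies of $\mathbb R^d$. Set $U=V$ on $\mathsf X$ and $U=W$ on $\mathsf Y$, and write $F=\nabla U$.

**Definition 3 (Smoothed c-transform).** For a function $f$ on $\mathsf X\sqcup\mathsf Y$, let

$$f^{c,\lambda}(z)=\lambda\log\int \exp\Big(\frac{\langle z,y\rangle-f(y)}{\lambda}-U(y)\Big)dy,$$

where the integral is over the copy that does not contain $z$.

There is a smooth convex potential $\phi$ with $\phi=\phi^{c,\lambda}$ such that $\pi_\lambda$ has density $e^{(\langle x,y\rangle-\phi(x)-\phi(y))/\lambda}$ with respect to $\mu\otimes\nu$. Moreover $T_\lambda=\nabla\phi$ on $\mathsf X$. Write $H=\nabla^2\phi$ and $b=2K$. Under (1), Theorem 4 of Chewi & Pooladian (2022) gives

$$b^{-1}I\preceq H\preceq KI. \tag{2}$$

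Let $Y$ have density proportional to $e^{-g}$, where $\nabla^2g$ lies between two positive multiples of $I$. The Brascamp–Lieb (1976) and Cramér–Rao inequalities state that

$$\operatorname{Var}f(Y)\le\mathbb E\langle\nabla f,(\nabla^2g)^{-1}\nabla f\rangle,\qquad \operatorname{Cov}(Y)\succeq(\mathbb E\nabla^2g)^{-1}. \tag{3}$$

Caffarelli's theorem (2000) states that the Brenier map from $e^{-g}$ to $e^{-\bar g}$ is $\sqrt{\beta/\alpha}$-Lipschitz if $\nabla^2g\preceq\beta I$ and $\nabla^2\bar g\succeq\alpha I$.

**Notation** The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices and tensors. The operator norm is $\|\cdot\|$, and $O(\cdot)$ for a matrix refers to it. The letter $e$ denotes a unit vector, except in exponentials and logarithms. For a random vector, $\operatorname{Var}\xi=\mathbb E|\xi-\mathbb E\xi|^2$ and $\operatorname{sd}\xi=\sqrt{\operatorname{Var}\xi}$. We put

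$$[f]_j=\sup_z|\nabla^jf(z)|,\qquad L=\log(e/\lambda),\qquad N=\lceil1/\lambda\rceil,\qquad R(z)=\sqrt d+|z|.$$

Test functions, and those of their derivatives that appear, are continuous with polynomial growth. **All constants $C,c,\lambda_0>0$, including those in $O(\cdot)$, depend only on $K$.**

## 3 Entropic Smoothing of the Brenier Map

In this section, we first bound the third derivative of $\phi$, and then use this bound to compare $T_\lambda$ with $T_{3\lambda}$. All proofs are in the appendix.

**Definition 4 (Gibbs chain).** Let $(Z_n)$ be the Markov chain that alternates between $\mathsf X$ and $\mathsf Y$ with kernel

$$P(z,dy)=\exp\Big(\frac{\langle z,y\rangle-\phi(z)-\phi(y)}\lambda-U(y)\Big)dy.$$

A subscript $z$ indicates that $Z_0=z$.

We have $\mu P=\nu$ and $\nu P=\mu$. Let $\iota(z)=z$ and $\xi=Z_1-\mathbb E_zZ_1$. Differentiation in $z$ and integration by parts in $y$ give

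$$P\iota=\nabla\phi,\qquad \operatorname{Cov}_z(Z_1)=\lambda H(z),\qquad P(\nabla\phi+\lambda F)=\iota, \tag{4}$$

$$\nabla Pf(z)=\lambda^{-1}\operatorname{Cov}_z(\xi,f(Z_1)),\qquad \nabla^2Pf(z)=\lambda^{-2}\operatorname{Cov}_z(\xi\xi^T,f(Z_1)). \tag{5}$$

Put $\Gamma f=\langle\nabla f,H^{-1}\nabla f\rangle$. The next lemma is a discrete counterpart of the nonnegative curvature of the Hessian metric (Kolesnikov, 2014). For sums of i.i.d. variables, inequality (7) is due to Dembo et al. (2001).

**Lemma 5.** *For scalar $f$ and $1\le m\le n$,*

$$n\lambda\,\Gamma(P^nf)(z)\le\operatorname{Var}_zf(Z_n)\le n\lambda\,P^n\Gamma f(z), \tag{6}$$

$$\operatorname{Var}_zP^{n-m}f(Z_m)\le\frac mn\operatorname{Var}_zf(Z_n). \tag{7}$$

*Inequality (7) also holds for vector-valued $f$. For such $f$,*

$$|\nabla P^nf|^2\le CP^n|\nabla f|^2,\qquad |\nabla P^nf|^2\le\frac C{n\lambda}P^n|f|^2,\qquad P^nR^2\le C(1+n\lambda)R^2. \tag{8}$$

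Define $G=H$ on $\mathsf X$ and $G=H^{-1}$ on $\mathsf Y$. As observed by Chewi & Pooladian (2022), applying (3) to $P(z,\cdot)$ gives $H\preceq P(H^{-1})$ and $H^{-1}\preceq PH+\lambda KI$. Hence

$$G\preceq PG+\lambda KI,\qquad G^{-1}\preceq P(G^{-1})+\lambda KI. \tag{9}$$

Up to small errors, the arithmetic mean of $G(Z_n)$ therefore increases with $n$, and its harmonic mean decreases. We control the gap between them by hole filling (Widman, 1971). Opposing subsolutions play a similar role in proofs of the Evans–Krylov theorem (Caffarelli & Silvestre, 2010).

**Lemma 6.** *For all $z$, $e$ and $n\ge1$,*

$$\operatorname{Var}_z(G(Z_n)e)\le Cn\lambda,\qquad \|P^nG(z)-G(z)\|\le Cn\lambda.$$

*The same bounds hold for $G^{-1}$.*

**Definition 7 (Nearly Gaussian).** A random vector $Y$ with covariance $\Sigma$ is *nearly Gaussian* if $c\lambda I\preceq\Sigma\preceq C\lambda I$ and, for all scalar $f$,

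$$\operatorname{Var}f(Y)\le C\lambda\,\mathbb E|\nabla f(Y)|^2,\qquad |\operatorname{Cov}(Y,f(Y))-\Sigma\,\mathbb E\nabla f(Y)|\le C\lambda\operatorname{sd}f(Y). \tag{10}$$

The left side of the second inequality is unchanged when a linear function is subtracted from $f$. Thus (10) implies

$$|\operatorname{Cov}(Y,f(Y))-\Sigma\,\mathbb E\nabla f(Y)|\le C\lambda^{3/2}\operatorname{sd}\nabla f(Y). \tag{11}$$

We derive these approximate Stein identities from near equality in variance inequalities, in the spirit of Courtade et al. (2019).

**Lemma 8.** *(a) Let $t\in\{\lambda,3\lambda\}$, and let $Y$ have density proportional to $e^{-g/t}$. Suppose that $b^{-1}I\preceq\nabla^2g\preceq bI$ and $\operatorname{Var}(\nabla^2g(Y)e)\le C\lambda$ for all $e$. Then $Y$ is nearly Gaussian, and $\operatorname{Cov}(Y)=t\,\mathbb E[(\nabla^2g(Y))^{-1}]+O(\lambda^2)$.*

*(b) For every starting point $z$, both $Z_1$ and $Z_3$ are nearly Gaussian, and $\operatorname{Cov}_z(Z_3)=3\lambda\,\mathbb E_z[H^{-1}(Z_3)]+O(\lambda^2)$.*

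**Theorem 9.** *For $0<\lambda\le1$ and all $e$, we have $|\nabla(He)|=|\partial_eH|\le C$ everywhere. In particular, in Frobenius norm,*

$$|\nabla T_\lambda(x)-\nabla T_\lambda(x')|\le C|x-x'|.$$

The linear rate needs one more derivative, in a weak form. For a scalar Lipschitz $f\in C^1$, define the seminorm

$$\mathcal N(f)=\inf\big\{[v]_1+[v]_2+\lambda^{-1}[w]_0:\ \nabla f=v+w,\ v\in C^2\big\}.$$

**Lemma 10.** *For vector-valued $f$ and $1\le n\le11N$,*

$$[P^nf]_2\le\frac{C[f]_1}{\sqrt{n\lambda}},\qquad [P^nf]_1+[P^nf]_2\le\frac{C[f]_0}{n\lambda}. \tag{12}$$

*Moreover, for all $e$ and all scalar $f$,*

$$\mathcal N(\partial_e\phi)\le CL,\qquad \lambda\sum_{n=0}^{11N}\mathcal N(P^nf)\le CL[f]_1. \tag{13}$$

**Lemma 11.** *Let $Y,Y'$ be nearly Gaussian, and let $\Delta m$ and $\Delta\Sigma$ be the differences of their means and of their covariances. If $f$ is Lipschitz and $\nabla f=v+w$ as above, then*

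$$|\mathbb Ef(Y)-\mathbb Ef(Y')|\le[f]_1|\Delta m|+C\Big([v]_1+\frac{[w]_0}{\sqrt\lambda}\Big)|\Delta\Sigma|+C\lambda^2\sqrt d\,\Big([v]_2+\frac{[w]_0}\lambda\Big).$$

We now replace three steps of the chain by a single step at parameter $3\lambda$. Let $Q(z,\cdot)$ be the probability measure on the opposite copy given by

$$Q(z,dy)\ \propto\ \exp\Big(\frac{\langle P^3\nabla\phi(z),y\rangle-\phi(y)}{3\lambda}\Big)dy.$$

Integration by parts gives $Q\nabla\phi=P^3\nabla\phi$.

**Lemma 12.** *If $\lambda\le\lambda_0$, then for every scalar Lipschitz $f\in C^1$,*

$$[Qf-P^3f]_0\le C\lambda^2\sqrt d\,\big(L[f]_1+\mathcal N(f)\big).$$

After small corrections to $\iota$ and $\nabla\phi$, the kernel $Q$ almost satisfies the two mean identities of (4) at parameter $3\lambda$.

**Lemma 13.** *If $\lambda\le\lambda_0$, there are $C$-Lipschitz maps $u=\iota+\chi$ and $p=\nabla\phi+\chi'$ such that*

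$$Qu=p-3\lambda F(u)+\eta_1,\qquad Qp=u+\eta_2, \tag{14}$$

*where $u(z)$ is regarded as a point in the same copy as $z$, and pointwise*

$$|\chi|+|\chi'|\le C\lambda R,\qquad |\nabla\chi|+|\nabla\chi'|\le C\lambda LR,\qquad |\eta_1|+|\eta_2|\le C\lambda^2LR.$$

The last tool is a perturbed form of the displacement convexity of entropy (McCann, 1997).

**Lemma 14.** *Let $Y,\bar Y$ have densities proportional to $e^{-g/t}$ and $e^{-\bar g/t}$, where both Hessians lie between $a^{-1}I$ and $aI$. Couple them by the Brenier map. For Lipschitz maps $\chi,\chi'$, put*

$$\delta=\bar Y-Y-\chi(Y),\qquad \zeta=\nabla\bar g(\bar Y)-\nabla g(Y)-\chi'(Y).$$

*Then, with $C_a$ depending only on $a$,*

$$\mathbb E\langle\delta,\zeta\rangle-\langle\mathbb E\delta,\mathbb E\zeta\rangle\le C_a\,t\,\mathbb E\big(|\nabla\chi(Y)|^2+|\nabla\chi'(Y)|^2\big).$$

We combine the last two lemmas in an energy estimate, of the kind used for monotone forward-backward equations (Hu & Peng, 1995). This gives the main result.

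**Theorem 15.** *Under (1), for all $d\ge1$, $0<\lambda\le1$ and $x\in\mathbb R^d$,*

$$|T_\lambda(x)-T_0(x)|\le C\lambda\log(e/\lambda)\,(\sqrt d+|x|).$$

**Corollary 16.** *The Brenier map is $C^1$. In Frobenius norm,*

$$|\nabla T_0(x)-\nabla T_0(x')|\le C|x-x'|,\qquad |\nabla T_\lambda(x)-\nabla T_0(x)|\le C\sqrt{\lambda L}\,R(x).$$

Finally, consider the exact Sinkhorn iterates $\phi^0(z)=|z|^2/2$ and $\phi^{n+1}=(\phi^n)^{c,\lambda}$. Let $T_\lambda^n=\nabla\phi^n$ on $\mathsf X$. Exponential convergence at fixed $\lambda$ for log-concave marginals was studied by Conforti et al. (2023). Here we need a pointwise bound whose constants are uniform in $\lambda$ and $d$.

**Theorem 17.** *For all $n\ge2N$ and all $x$,*

$$|T_\lambda^n(x)-T_0(x)|\le C\big(\lambda L+e^{-cn\lambda}\big)R(x).$$

*Thus, for $0<\varepsilon\le1/2$ and $\lambda=c\varepsilon/\log(1/\varepsilon)$, the error is at most $\varepsilon(\sqrt d+|x|)$ at every $x$ after $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ iterations.*

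## 4 Sharpness and Comparison

**Lower Bound** Take $\mu=\nu=N(0,I)$. A Gaussian integral in Definition 3 gives $T_\lambda(x)=\rho x$ with $\rho(\rho+\lambda)=1$, while $T_0(x)=x$. Therefore

$$|T_\lambda(x)-T_0(x)|=\Big(1+\frac\lambda2-\sqrt{1+\frac{\lambda^2}4}\Big)|x|\ge\frac38\lambda|x|.$$

This is at least $\lambda R(x)/8$ whenever $|x|\ge\sqrt d/2$. That region carries all but an exponentially small part of $\mu$. So the dependence of Theorem 15 on $\lambda$, $d$ and $|x|$ is optimal there, up to the factor $L$.

**Earlier Rates** Table 1 compares the guarantees. The hypotheses differ between the rows. In particular, López-Rivera bounds each Hessian from one side only, while we bound both from both sides.

*Table 1. Bounds on $T_\lambda-T_0$.*

| Result | Error measured | Rate in $\lambda$ |
|---|---|---|
| Mulcahy & Pal (2026) | in $L^2(\mu)$, as $\lambda\to0$ | $\lambda$ |
| López-Rivera (2025) | uniformly on compact sets | $\lambda^{1/(d+4)}$ |
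| Theorem 15 | at every point, for all $\lambda\le1$ | $\lambda\log(e/\lambda)$ |

## 5 Conclusion

For well-conditioned log-concave marginals, the entropic map converges to the Brenier map at every point, at a nearly linear rate and with no curse of dimensionality. The proof also gives a dimension-free third-derivative bound for the potentials and a pointwise guarantee for the Sinkhorn algorithm. Two questions remain. We do not know whether the logarithm can be removed. Also, the hole-filling step gives constants of size $\exp(\mathrm{poly}(K))$, and we do not know whether a polynomial suffices.

## A The Proofs

We use two elementary facts.

First, let $M$ be a random symmetric matrix with $b^{-1}I\preceq M\preceq bI$. Let $A=\mathbb EM$ and $B=(\mathbb E[M^{-1}])^{-1}$ be its arithmetic and harmonic means. Since

$$\langle e,(A-B)e\rangle=\min_{y\in\mathbb R^d}\mathbb E\langle Me-y,M^{-1}(Me-y)\rangle,$$

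we have

$$b^{-1}\operatorname{Var}(Me)\le\langle e,(A-B)e\rangle\le b\operatorname{Var}(Me). \tag{15}$$

Second, suppose that vectors $m_1,\dots,m_{2N}$ satisfy $|m_k|\le a_k$ and $|m_{k+2}-m_k|\le C\lambda a_{k+1}$. Compare $m_1$ with each $m_k$ of odd index, average over these $k$, and apply Cauchy–Schwarz. This gives

$$|m_1|\le C\Big(\lambda\sum_{k=1}^{2N}a_k^2\Big)^{1/2}. \tag{16}$$

**Proof of Lemma 5.** By (4), (5) and Cauchy–Schwarz, $\lambda\Gamma(Pf)(z)\le\operatorname{Var}_zf(Z_1)$. By (3), $\operatorname{Var}_zf(Z_1)\le\lambda P\Gamma f(z)$. For fixed $n$ and $z$, define the quadratic forms

$$\mathcal G_j(f)=\lambda\,\mathbb E_z\Gamma(P^{n-j}f)(Z_j),\qquad \mathcal V_j(f)=\mathbb E_z\operatorname{Var}\big(P^{n-j}f(Z_j)\mid Z_{j-1}\big).$$

The two one-step inequalities give

$$\mathcal G_0\le\mathcal V_1\le\mathcal G_1\le\dots\le\mathcal V_n\le\mathcal G_n. \tag{17}$$

The sequence $P^{n-j}f(Z_j)$ is a martingale, so $\operatorname{Var}_zP^{n-m}f(Z_m)=\sum_{j\le m}\mathcal V_j(f)$. This proves (6) and (7). Summing over components and using (2) gives the vector-valued statements.

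In particular, $P^n\iota$ is $C$-Lipschitz on each copy. Its average against $\mu$ or $\nu$ is the mean of one of these measures. By (1) and integration by parts, both measures have second moment at most $Kd$. Hence $|P^n\iota|\le CR$. Also $\operatorname{Var}_zZ_n\le Cn\lambda d$ by (6). This proves the last bound in (8). ∎

**Proof of Lemma 6.** Exchanging the two copies exchanges $G$ and $G^{-1}$, so it suffices to treat $G$. Fix $z$ and $e$. Let $A_n,B_n$ be the arithmetic and harmonic means of $G(Z_n)$, and put $a_n=\langle e,(A_n-B_n)e\rangle\in[0,b]$.

For $0\le m\le n$, iterating (9) gives $A_m\preceq A_n+n\lambda KI$ and $B_m^{-1}\preceq B_n^{-1}+n\lambda KI$. Since $(B_n^{-1}+sI)^{-1}\succeq B_n-sB_n^2$ for $s\ge0$, it follows that

$$B_n\preceq B_m+Cn\lambda I. \tag{18}$$

Taking $m=0$, where $A_0=B_0=G(z)$, we get

$$|\langle e,(P^nG(z)-G(z))e\rangle|\le a_n+Cn\lambda. \tag{19}$$

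*Step 1: a Hölder bound.* Let $q=\lceil4b^2\rceil$, $m\ge1$ and $n=qm$, and assume $n\lambda\le1$. Put $D=P^{n-m}G-G$. By (9), $0\preceq D+n\lambda KI\preceq CI$. Therefore, pointwise,

$$|De|^2\le C\langle e,De\rangle+C'n\lambda.$$

Since $\mathbb E_zD(Z_m)=A_n-A_m$, inequality (18) yields

$$\mathbb E_z|D(Z_m)e|^2\le C(a_n-a_m)+C''n\lambda.$$

Write $G=P^{n-m}G-D$, and use (15) and (7):

$$a_m\le2b\,\frac mn\operatorname{Var}_z(G(Z_n)e)+2b\,\mathbb E_z|D(Z_m)e|^2\le\tfrac12a_n+C_1(a_n-a_m)+Cn\lambda.$$

Adding $C_1a_m$ to both sides gives

$$a_m\le\theta a_{qm}+Cm\lambda,\qquad \theta=\frac{C_1+1/2}{C_1+1}\in[\tfrac12,1).$$

Now let $m\lambda\le1$, and let $j\ge0$ be maximal with $q^jm\lambda\le1$. Since $\theta q\ge2$, iterating $j$ times gives

$$a_m\le\theta^jb+C(\theta q)^jm\lambda\le C\theta^j\le C(m\lambda)^\tau,\qquad \tau=\frac{\log(1/\theta)}{\log q}>0.$$

*Step 2: the exponent one.* Let $\omega_m=\sup_{z,e}\operatorname{sd}_z(G(Z_m)e)\le b$. By Step 1 and (15), $\omega_m\le C(m\lambda)^{\tau/2}$. By (19) and (15),

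$$\sup_z\|P^mG(z)-G(z)\|\le b\omega_m^2+Cm\lambda. \tag{20}$$

Write $G=P^mG-(P^mG-G)$, and apply (7) with $n=2m$. This gives

$$\omega_m\le2^{-1/2}\omega_{2m}+b\omega_m^2+Cm\lambda.$$

Choose $t_0=t_0(K)\in(0,1]$ so that $b\omega_m\le1/2$ whenever $m\lambda\le t_0$. For such $m$, the ratio $y_m=\omega_m/\sqrt{m\lambda}$ satisfies

$$y_m\le\big(1+C(m\lambda)^{\tau/2}\big)\big(y_{2m}+C\sqrt{m\lambda}\big).$$

For $m\lambda>t_0$, we have $y_m\le b/\sqrt{t_0}$. Iterate along $m,2m,4m,\dots$ until this case is reached. The additive terms and the logarithms of the factors are dominated by geometric series, so $y_m\le C$. This is the variance bound, and (20) gives the other bound. ∎

**Proof of Lemma 8.** (a) Let $A,B$ be the arithmetic and harmonic means of $\nabla^2g(Y)$, and let $\Sigma=\operatorname{Cov}(Y)$. By (3) and (15),

$$B\preceq t\Sigma^{-1}\preceq A,\qquad \|A-B\|\le C\lambda.$$

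This proves the claims about $\Sigma$, and (3) gives the first inequality in (10).

Put $r=Y-\mathbb EY-t^{-1}\Sigma\nabla g(Y)$. Integration by parts shows that $r$ is centered and that

$$\operatorname{Cov}(Y,f)-\Sigma\,\mathbb E\nabla f=\mathbb E[rf],\qquad \operatorname{Cov}(r)=t^{-1}\Sigma(A-t\Sigma^{-1})\Sigma\preceq C\lambda^2I.$$

Cauchy–Schwarz in each direction gives the second inequality in (10).

(b) For $Z_1$, apply (a) with $t=\lambda$ and $g=\phi+\lambda U-\langle z,\cdot\rangle$. The hypotheses hold by (2) and Lemma 6.

For $Z_3$, the first inequality in (10) follows from (6). To prove the second, use (17) with $n=3$, and let $\ell=\langle e,\cdot\rangle$. By (4), $P^3\ell=\partial_e\phi-\lambda P^2\partial_eU$, so (8) gives $\nabla P^3\ell=He+O(\lambda)$. By Lemma 6, $P^3(H^{-1})=H+O(\lambda)$. Thus both $\mathcal G_0(\ell)$ and $\mathcal G_3(\ell)$ equal $\lambda\langle e,H(z)e\rangle+O(\lambda^2)$. By (17),

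$$\Sigma:=\operatorname{Cov}_z(Z_3)=3\lambda H(z)+O(\lambda^2)=3\lambda\,\mathbb E_z[H^{-1}(Z_3)]+O(\lambda^2).$$

Write $s=\operatorname{sd}_zf(Z_3)$. The quadratic forms $\mathcal V_1+\mathcal V_2+\mathcal V_3-3\mathcal G_0$ and $\mathcal G_2-\mathcal G_0$ are nonnegative. Each is at most $s^2$ on $f$ and is $O(\lambda^2)$ on $\ell$. Apply Cauchy–Schwarz to the associated bilinear forms. Since $\nabla P\ell=He$, we obtain

$$\operatorname{Cov}_z(\ell(Z_3),f(Z_3))=3\mathcal G_2(\ell,f)+O(\lambda s)=\mathbb E_z\langle3\lambda e,\nabla Pf(Z_2)\rangle+O(\lambda s).$$

On the other hand, (5) and (10) for the step from $Z_2$ give $\mathbb E_z\nabla f(Z_3)=\mathbb E_z[(H^{-1}\nabla Pf)(Z_2)]+O(s)$. Hence

$$\langle\Sigma e,\mathbb E_z\nabla f(Z_3)\rangle=\mathbb E_z\langle H^{-1}(Z_2)\Sigma e,\nabla Pf(Z_2)\rangle+O(\lambda s).$$

By Lemma 6, $\mathbb E_z|H^{-1}(Z_2)\Sigma e-3\lambda e|^2\le C\lambda^3$. Since $\mathcal G_2(f)\le s^2$, we also have $\mathbb E_z|\nabla Pf(Z_2)|^2\le Cs^2/\lambda$. The last two displays therefore differ by $O(\lambda s)$, as required. ∎

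**Proof of Theorem 9.** By (4) and (5), $\nabla(He)(z)=\lambda^{-2}\mathbb E_z[\langle e,\xi\rangle\xi\xi^T]$. This equals $\partial_eH(z)$ by the symmetry of third derivatives.

For a symmetric matrix $M$, view $f=\langle\xi,M\xi\rangle$ as a function of $Z_1$. Then $\mathbb E_z\nabla f=0$ and $\mathbb E_z|\nabla f|^2\le C\lambda|M|^2$. The first inequality in (10) gives

$$\operatorname{sd}_z\langle\xi,M\xi\rangle\le C\lambda|M|. \tag{21}$$

The second then gives $|\mathbb E_z[\langle e,\xi\rangle f]|\le C\lambda^2|M|$. Take the supremum over $|M|=1$. The Lipschitz bound follows by integrating along a segment. ∎

**Proof of Lemma 10.** *Step 1: one transition.* We derive pointwise estimates for scalar $f$. They extend to vector-valued $f$ by summing squares.

By (5) and (21), $|\nabla^2Pf(z)|\le C\lambda^{-1}\operatorname{sd}_zf(Z_1)$. Apply this to $f-\langle a,\cdot\rangle$, where $a=P\nabla f(z)$ is held fixed. By Theorem 9, $|\nabla^2P\langle a,\cdot\rangle|\le C|a|$. Together with (10), this gives

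$$|\nabla^2Pf(z)|\le C\big(|P\nabla f(z)|+\lambda^{-1/2}\operatorname{sd}_z\nabla f(Z_1)\big). \tag{22}$$

Define $\mathsf Df=\nabla f$ on $\mathsf X$ and $\mathsf Df=G\nabla f$ on $\mathsf Y$. We claim that

$$|\mathsf DPf-P\mathsf Df|(z)\le C\big(\lambda|P\nabla f(z)|+\sqrt\lambda\,\operatorname{sd}_z\nabla f(Z_1)\big). \tag{23}$$

By (5) and (11), $\nabla Pf=H\,P\nabla f+O(\sqrt\lambda\operatorname{sd}_z\nabla f(Z_1))$. For $z\in\mathsf Y$, multiplying by $H^{-1}$ proves (23). For $z\in\mathsf X$, we have $H(z)=G(z)$ and

$$P\mathsf Df(z)=PG(z)\,P\nabla f(z)+\mathbb E_z\big[(G(Z_1)-PG(z))(\nabla f(Z_1)-P\nabla f(z))\big].$$

By Lemma 6, $PG=G+O(\lambda)$, and the last expectation is $O(\sqrt\lambda\operatorname{sd}_z\nabla f(Z_1))$ in every direction. This proves (23).

*Step 2: proof of (12).* Normalize $[f]_1=1$. Put

$$f_k=P^kf,\qquad r_k=\mathsf DPf_k-P\mathsf Df_k,\qquad s_k=1+\lambda^{-1/2}\sup_z\operatorname{sd}_z\nabla f_k(Z_1).$$

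Then $[f_k]_1\le C$ by (8), and $[r_k]_0\le C\lambda s_k$ by (23). Telescoping gives

$$\mathsf Df_n=P^n\mathsf Df+\sum_{k=0}^{n-1}P^{n-1-k}r_k. \tag{24}$$

Lemma 6 for $G^{-1}$ gives $\operatorname{sd}_z\nabla f_n(Z_1)\le C\operatorname{sd}_z\mathsf Df_n(Z_1)+C\sqrt\lambda$. By (7), $\operatorname{sd}_zP^jg(Z_1)\le[g]_0/\sqrt{j+1}$ for every bounded $g$. Hence, for $0\le n\le11N$,

$$s_n\le\frac{C_2}{\sqrt{(n+1)\lambda}}+C_2\sum_{k<n}\sqrt{\frac\lambda{n-k}}\;s_k.$$

Note that $\sum_{k<n}((n-k)(k+1))^{-1/2}\le4$. By induction, $s_n\le2C_2/\sqrt{(n+1)\lambda}$ whenever $n=0$ or $(n+1)\lambda\le(8C_2)^{-2}$. Let $n_0$ be the largest such $n$, so that $(n_0+1)\lambda\ge c$. For $n>n_0$, apply the bound at $n_0$ to the function $f_{n-n_0}$, which gives $s_n\le C$. In all cases,

$$s_n\le C/\sqrt{(n+1)\lambda},\qquad 0\le n\le11N.$$

Applying (22) to $f_{n-1}$ proves the first bound in (12).

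In the second bound, the term $[P^nf]_1$ is covered by (8). For $[P^nf]_2$ with $n\ge2$, write $P^n=P^{\lceil n/2\rceil}P^{\lfloor n/2\rfloor}$ and combine the first bound with (8). The case $n=1$ was shown at the start of Step 1.

*Step 3: proof of (13).* By symmetry, it suffices to decompose the gradients on $\mathsf X$, where $\mathsf D=\nabla$ and $G=H$. We have

$$Ge=(G-PG)e+\Big(\sum_{k=1}^{N-1}P^k(G-PG)e+P^NGe\Big).$$

Take the first term as $w$ and the bracket as $v$. Lemma 6 and (12) give $\mathcal N(\partial_e\phi)\le C+C\sum_{k<N}1/k\le CL$.

Next let $f$ be scalar with $[f]_1=1$. Taking $v=0$ shows that $\lambda\mathcal N(f)\le1$. For $n\ge1$, take $w=r_{n-1}$ in (24), and let $v$ be the sum of the other terms. Step 2 gives $\sum_{k\le11N}[r_k]_0\le C$. By (12),

$$\lambda\sum_{n=1}^{11N}\mathcal N(f_n)\le C\Big(1+\sum_{k\le11N}[r_k]_0\Big)\Big(1+\sum_{j=1}^{11N}\frac1j\Big)\le CL.\qquad∎$$

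**Proof of Lemma 11.** After mollification, we may assume that $f,v,w$ are smooth. Let $Y$ have mean $m$ and covariance $\Sigma$, and let $\gamma\sim N(0,\Sigma)$ be independent of $Y$. Put $Y_s=m+\sqrt s\,(Y-m)+\sqrt{1-s}\,\gamma$. Gaussian integration by parts gives

$$\frac d{ds}\mathbb Ef(Y_s)=\frac1{2\sqrt s}\sum_{i=1}^d\mathbb E\Big[(Y-m)_i\,\partial_if(Y_s)-\sqrt s\,\big(\Sigma\nabla\partial_if(Y_s)\big)_i\Big].$$

Condition on $\gamma$. The $i$-th term is then one coordinate of the vector estimated in (10), for the function $Y\mapsto\partial_if(Y_s)$. Split $\partial_if=v_i+w_i$.

By (10), the contribution of $w_i$ is at most $C\lambda(\mathbb Ew_i^2)^{1/2}$. By (11) and the first inequality in (10), the contribution of $v_i$ is at most $C\lambda^2(\mathbb E|\nabla^2v_i|^2)^{1/2}$. Sum over $i$ by Cauchy–Schwarz and integrate in $s$:

$$|\mathbb Ef(Y)-\mathbb Ef(m+\gamma)|\le C\sqrt d\,\big(\lambda^2[v]_2+\lambda[w]_0\big).$$

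The same holds for $Y'$, so it remains to compare two Gaussians. Changing the mean costs at most $[f]_1|\Delta m|$. Along the segment between the two covariances, the derivative of $\mathbb Ef$ is at most $\frac12|\Delta\Sigma|\,|\mathbb E\nabla v+\mathbb E\nabla w|$ in absolute value. Here $|\mathbb E\nabla v|\le[v]_1$. The covariances are at least $c\lambda I$, so Gaussian integration by parts and Bessel's inequality give $|\mathbb E\nabla w|\le C[w]_0/\sqrt\lambda$. ∎

**Proof of Lemma 12.** Fix $z$, and let $Y\sim Q(z,\cdot)$ and $Y'\sim P^3(z,\cdot)$. By (3) and Theorem 9, $\operatorname{Var}(H(Y)e)\le C\lambda$. Thus Lemma 8 applies to both vectors, and

$$|\Delta\Sigma|\le3\lambda\,\big|\mathbb E[H^{-1}(Y)]-\mathbb E[H^{-1}(Y')]\big|+C\lambda^2\sqrt d.$$

For $|M|=1$, the function $\operatorname{tr}(MH^{-1})$ is $C$-Lipschitz by Theorem 9 and (2). Lemma 11 with $v=0$ therefore gives

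$$|\Delta\Sigma|\le C\lambda|\Delta m|+C\sqrt\lambda\,|\Delta\Sigma|+C\lambda^2\sqrt d.$$

Let $e$ be the direction of $\Delta m=\mathbb EY-\mathbb EY'$. Recall that $\mathbb E\nabla\phi(Y)=\mathbb E\nabla\phi(Y')$. The vectors $Y'$ and $Y-\Delta m$ are nearly Gaussian and have the same mean. By (2), Lemma 11 and (13),

$$b^{-1}|\Delta m|\le\mathbb E\,\partial_e\phi(Y')-\mathbb E\,\partial_e\phi(Y-\Delta m)\le CL\big(|\Delta\Sigma|+\lambda^2\sqrt d\big).$$

For small $\lambda_0$, the last two displays imply $|\Delta\Sigma|\le C\lambda^2\sqrt d$ and $|\Delta m|\le C\lambda^2L\sqrt d$. Now apply Lemma 11 to $f$. ∎

**Proof of Lemma 13.** Define

$$\varrho=\lambda(2P^3-P-P^5)F,\qquad \chi=\sum_{j=0}^{N-1}\Big(1-\frac jN\Big)P^{6j}\varrho,\qquad u=\iota+\chi,\qquad p=P^3u+3\lambda F.$$

By (4), $P^2\iota=\iota-\lambda PF$. Hence $P^3\iota=\nabla\phi-\lambda P^2F$ and $P^6\iota=\iota-\lambda(P+P^3+P^5)F$. It follows that

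$$\chi'=P^3\chi+\lambda(3F-P^2F),\qquad P^3p=\iota+\varrho+P^6\chi=u+\frac1N\sum_{j=1}^NP^{6j}\varrho.$$

Thus (14) holds with

$$\eta_1=(Q-P^3)u+3\lambda(F(u)-F),\qquad \eta_2=(Q-P^3)p+\frac1N\sum_{j=1}^NP^{6j}\varrho.$$

Both $\chi$ and $\chi'$ are linear combinations of the functions $P^nF$, $0\le n\le11N$, with coefficients $O(\lambda)$. By (8) and (13), the functions $f=\langle e,u\rangle$ and $f=\langle e,p\rangle$ satisfy $[f]_1\le C$ and $\mathcal N(f)\le CL$. So $u$ and $p$ are $C$-Lipschitz, and Lemma 12 gives

$$|(Q-P^3)u|+|(Q-P^3)p|\le C\lambda^2L\sqrt d.$$

Next we bound $P^n\varrho$. Let $f=\langle e,P^nF\rangle$ with $1\le n\le11N$, and let $m=\mathbb E_zZ_2$. By (6),

$$|P^2f(z)-f(m)|\le\int_0^1\operatorname{sd}_z(Z_2)\,\operatorname{sd}_z\nabla f\big(m+s(Z_2-m)\big)\,ds\le C\lambda\sqrt d\,[f]_2.$$

Also $|m-z|=\lambda|PF(z)|\le C\lambda R(z)$ and $[f]_1\le C$. With (12), this yields $|(P^2-I)P^nF|\le C\sqrt{\lambda/n}\,R$. Since $P^n\varrho=\lambda(P^2-I)(P^{n+1}-P^{n+3})F$, we get

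$$|P^n\varrho|\le\frac{C\lambda^{3/2}}{\sqrt{n+1}}\,R,\qquad 0\le n\le6N. \tag{25}$$

Summing (25) gives $|\chi|\le C\lambda R$ and $|N^{-1}\sum_jP^{6j}\varrho|\le C\lambda^2R$. The bounds on $\eta_1$ and $\eta_2$ follow.

For $1\le j<N$, inequalities (8) and (25) give

$$|\nabla P^{6j}\varrho|^2\le\frac C{j\lambda}P^{3j}|P^{3j}\varrho|^2\le\frac{C\lambda^2R^2}{j^2}.$$

For $j=0$, we have $|\nabla\varrho|\le C\lambda\sqrt d$. Hence $|\nabla\chi|\le C\lambda LR$. The bounds on $\chi'$ and $\nabla\chi'$ follow from the formula for $\chi'$ and from (8). ∎

**Proof of Lemma 14.** Write $\bar Y=\Phi(Y)$ and $A=\nabla\Phi(Y)$. Caffarelli's theorem in both directions shows that $\Phi$ is bi-Lipschitz, and that almost surely $A$ is symmetric with $a^{-1}I\preceq A\preceq aI$. As a function of $Y$, the vector $\delta$ has Jacobian $A-I-\nabla\chi$.

The vectors $\nabla g(Y)$ and $\nabla\bar g(\bar Y)$ are centered. Integrating by parts under each of the two laws gives

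$$\mathbb E\langle\delta,\nabla\bar g(\bar Y)-\nabla g(Y)\rangle=t\,\mathbb E\operatorname{tr}\big((A-I-\nabla\chi)(A^{-1}-I)\big).$$

Let $s$, $h$ and $h'$ be the $L^2$ norms of $|A-I|$, $|\nabla\chi(Y)|$ and $|\nabla\chi'(Y)|$. Since $A^{-1}-I=-(A-I)A^{-1}$, the right side is at most $-ts^2/a+tash$. By (3), $\operatorname{sd}(\delta)\operatorname{sd}(\chi'(Y))\le ta(s+h)h'$. The quantity in the lemma is therefore at most

$$t\big(-s^2/a+as(h+h')+ahh'\big).$$

Maximizing over $s$ proves the claim. ∎

**Proof of Theorem 15.** We first show that, for $\lambda\le1/3$,

$$|T_{3\lambda}(x)-T_\lambda(x)|\le C\lambda L\,R(x). \tag{26}$$

Both maps are bounded by $CR$, by (8). So we may assume $\lambda\le\lambda_0$, and we may decrease $\lambda_0$ when needed. Let $(\tilde Z_k)$ be the chain with kernel $Q$, started at $x\in\mathsf X$.

*Step 1: moments.* Put $\Psi=\langle u,p\rangle$. By (2), the bound $|\nabla\phi(0)|\le C\sqrt d$ and Lemma 13,

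$$c|z|^2-Cd\le\Psi(z)\le CR(z)^2,\qquad |u(z)|^2\ge c|z|^2-Cd.$$

Since $u$ and $p$ are $C$-Lipschitz, their variances under $Q(z,\cdot)$ are at most $C\lambda d$. By (14) and (1),

$$Q\Psi\le\langle Qu,Qp\rangle+C\lambda d\le\Psi-\frac{3\lambda}K|u|^2+C\lambda^2LR^2+C\lambda d\le\Psi+C\lambda d.$$

Therefore $\mathbb ER(\tilde Z_k)^2\le C(1+k\lambda)R(x)^2$.

*Step 2: coupling.* Let $(\bar Z_k)$ be the Gibbs chain at parameter $3\lambda$, with potential $\bar\phi$, started at $u(x)$. Given the past, couple $\tilde Z_{k+1}$ and $\bar Z_{k+1}$ by the Brenier map between their conditional laws. Write $\mathbb E_k$ for expectation given both chains up to time $k$. Set

$$\delta_k=\bar Z_k-u(\tilde Z_k),\qquad \zeta_k=(\nabla\bar\phi+3\lambda F)(\bar Z_k)-p(\tilde Z_k),\qquad g_k=F(\bar Z_k)-F(u(\tilde Z_k)).$$

By (4) at parameter $3\lambda$ and by (14),

$$\mathbb E_k\delta_{k+1}=\zeta_k-3\lambda g_k-\eta_1(\tilde Z_k),\qquad \mathbb E_k\zeta_{k+1}=\delta_k-\eta_2(\tilde Z_k). \tag{27}$$

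By (1), $\langle g_k,\delta_k\rangle\ge|\delta_k|^2/K$ and $|g_k|\le K|\delta_k|$. Define

$$D_k=(\mathbb E|\delta_k|^2)^{1/2},\qquad \mathcal E_k=\mathbb E\langle\delta_k,\zeta_k\rangle,\qquad \rho_k=\lambda L\sqrt{1+k\lambda}\,R(x).$$

By Step 1, the $L^2$ norms of $\eta_1(\tilde Z_k)$ and $\eta_2(\tilde Z_k)$ are at most $C\lambda\rho_k$.

Given the past, $\delta_{k+1}$ and $\zeta_{k+1}$ have the form in Lemma 14 with $t=3\lambda$ and $a=b$, up to an additive constant in $\zeta_{k+1}$. Such a constant does not affect that lemma. Hence

$$\mathcal E_{k+1}\le\mathbb E\langle\mathbb E_k\delta_{k+1},\mathbb E_k\zeta_{k+1}\rangle+C\lambda\rho_k^2.$$

Insert the second identity of (27), and then the first. This gives

$$\mathcal E_{k+1}\le\mathcal E_k-\frac{3\lambda}KD_k^2+C\lambda\rho_k(D_k+D_{k+1})+C\lambda\rho_k^2. \tag{28}$$

The first identity of (27) also gives $|\mathcal E_k|\le C(D_k^2+D_{k+1}^2+\rho_k^2)$.

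*Step 3: summation.* For $\theta\in[1/2,1)$, let $S=\sum_{k\ge0}\theta^kD_k^2$ and $S'=\sum_{k\ge0}\theta^k\rho_k^2$. Both are finite, by Step 1 and (8). Since $\delta_0=0$, we have $\mathcal E_0=0$, and so

$$\sum_{k\ge0}\theta^{k+1}(\mathcal E_{k+1}-\mathcal E_k)=(1-\theta)\sum_{k\ge0}\theta^k\mathcal E_k\ge-C(1-\theta)(S+S').$$

Multiply (28) by $\theta^{k+1}$ and sum. With constants independent of $\theta$,

$$\frac{3\lambda}{2K}S\le C(1-\theta)(S+S')+C\lambda\sqrt{SS'}+C\lambda S'.$$

Choose $1-\theta=c\lambda$ with $c$ small enough. Then $S\le CS'\le C\lambda L^2R(x)^2$. The weight $\theta^{2N}$ is bounded below, so

$$\lambda\sum_{k\le2N}(D_k+\rho_k)^2\le C\big(\lambda LR(x)\big)^2.$$

By (27), $|\mathbb E\delta_{k+2}-\mathbb E\delta_k|\le C\lambda(D_{k+1}+\rho_{k+1})$. Thus (16) gives $|\mathbb E\delta_1|\le C\lambda LR(x)$. By (2) and Lemma 13,

$$\mathbb E\delta_1=T_{3\lambda}(u(x))-Qu(x)=T_{3\lambda}(x)-T_\lambda(x)+O(\lambda R(x)).$$

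This proves (26).

*Step 4: the limit.* Fix $\lambda\le1$, and sum (26) over the parameters $\lambda3^{-j}$, $j\ge1$. The maps $T_{\lambda3^{-j}}$ converge locally uniformly to a map $T$ with $|T_\lambda-T|\le C\lambda LR$. This limit is the gradient of a convex function.

Under $\pi_s$, (4) and (2) give $\mathbb E|Y-T_s(X)|^2\le Ksd$, which tends to zero with $s$. Hence $T$ pushes $\mu$ to $\nu$. By uniqueness, $T=T_0$. ∎

**Proof of Corollary 16.** By (2) and Theorem 9, the Jacobians $\nabla T_\lambda$ are bounded and uniformly Lipschitz. By Theorem 15 and Arzelà–Ascoli, $T_0$ is $C^1$ and $\nabla T_\lambda\to\nabla T_0$ locally uniformly. This gives the first bound.

Let $f=T_\lambda-T_0$, $s=\sqrt{\lambda L}\le1$ and $\gamma\sim N(0,I)$. Use the Lipschitz bound on $\nabla f$, then Gaussian integration by parts and Bessel's inequality:

$$|\nabla f(x)|\le Cs\sqrt d+|\mathbb E\nabla f(x+s\gamma)|\le Cs\sqrt d+s^{-1}\big(\mathbb E|f(x+s\gamma)|^2\big)^{1/2}.$$

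By Theorem 15, the right side is at most $CsR(x)$. ∎

**Proof of Theorem 17.** Every $\phi^j$ is convex, and (3) gives $\nabla^2\phi^j\preceq(K/\lambda)I$. Let $\tilde Z_0=x$. For $0\le k<n$, draw $\tilde Z_{k+1}$ with density proportional to

$$\exp\big((\langle\tilde Z_k,y\rangle-\phi^{n-k-1}(y))/\lambda-U(y)\big).$$

As in (4),

$$\mathbb E_k\tilde Z_{k+1}=\nabla\phi^{n-k}(\tilde Z_k),\qquad \mathbb E_k(\nabla\phi^{n-k-1}+\lambda F)(\tilde Z_{k+1})=\tilde Z_k. \tag{29}$$

We first bound $S=\lambda\sum_{k=1}^n\mathbb E|\tilde Z_k|^2$. Put $q_k=\mathbb E\langle\tilde Z_k,\nabla\phi^{n-k}(\tilde Z_k)\rangle$. Integration by parts gives

$$q_k=q_{k-1}+\lambda d-\lambda\,\mathbb E\langle\tilde Z_k,F(\tilde Z_k)\rangle.$$

Since $q_n\ge0$ and $q_0=\langle x,\mathbb E\tilde Z_1\rangle$, we get $S\le K(n\lambda d+|x|\,|\mathbb E\tilde Z_1|)$. By (29), $\mathbb E\tilde Z_{k+2}-\mathbb E\tilde Z_k=-\lambda\mathbb EF(\tilde Z_{k+1})$, so (16) gives $|\mathbb E\tilde Z_1|\le C\sqrt S$. Hence $S\le C(1+n\lambda)R(x)^2$.

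Now couple $(\tilde Z_k)$ with the Gibbs chain $(Z_k)$ started at $x$, using Brenier maps at each step. Let $\delta_k=Z_k-\tilde Z_k$ and $\sigma_k=\sum_{j\le k}\mathbb E|\delta_j|^2$. Apply Lemma 14 with $\chi=\chi'=0$, so that its right side vanishes whatever the value of $a$. With (4), (29) and (1), this gives

$$\mathbb E\langle\delta_k,\delta_{k+1}\rangle\le\mathbb E\langle\delta_{k-1},\delta_k\rangle-\frac\lambda K\mathbb E|\delta_k|^2,\qquad 1\le k<n.$$

Since $\delta_0=0$, summation yields

$$\frac\lambda K\sigma_k\le-\mathbb E\langle\delta_k,\delta_{k+1}\rangle\le\tfrac12(\sigma_{k+1}-\sigma_{k-1}).$$

Thus $\sigma_{k+1}\ge(1+2\lambda/K)\sigma_{k-1}$, and so $\sigma_{2N}\le Ce^{-cn\lambda}\sigma_n$. By (8) and the bound on $S$, we have $\lambda\sigma_n\le C(1+n\lambda)^2R(x)^2$.

Finally, $|\mathbb E\delta_{k+2}-\mathbb E\delta_k|\le\lambda K\,\mathbb E|\delta_{k+1}|$ by (4) and (29). Applying (16), and decreasing $c$ to absorb the factor $1+n\lambda$, we obtain

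$$|T_\lambda(x)-T_\lambda^n(x)|=|\mathbb E\delta_1|\le C\sqrt{\lambda\sigma_{2N}}\le Ce^{-cn\lambda}R(x).$$

Theorem 15 completes the proof. ∎
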